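# Differential test functioning when no item is invariant: optimal robust scaling across occasions and networks of groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In item response theory (IRT), robust scaling estimates the difference between two groups (impact) while down-weighting items with differential item functioning (DIF). The gap between naive and robust impact measures differential test functioning (DTF). Existing guarantees need a majority or plurality of the items to be invariant across the groups compared. This paper assumes only that *neighboring* groups disagree on at most a proportion $\varepsilon<1/2$ of the items, so that distant groups may share no invariant item. Three results are obtained. First, for occasions $L\ge1/\varepsilon$ steps apart, with $\varepsilon\le1/4$ and item-level standard error $\sigma$, the minimax error of the DTF effect size has exact order $\sigma\varepsilon^{3/2}L$. Chaining two-group procedures gives $\sigma\varepsilon L$ at best, up to a logarithm. Second, the optimal error is determined up to logarithms on every network with balanced neighborhood sizes, and it is attained in polynomial time. A two-way classification achieves $\sigma\varepsilon^2L$, and no network does better. In the Rasch model these rates hold for the item responses themselves. Third, a test of DTF is given that is valid in finite samples, for all pairs of groups at once and for DIF of any size.

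## 1 Introduction

Group comparisons in IRT conventionally rest on items that function identically in both groups. Robust scaling removes the need to know which items these are (Wang, Liu and Liu, 2022; Halpin, 2024b). Halpin (2024a) used it to define an effect size $\Delta$ for DTF, the amount by which DIF distorts a naive estimate of impact, and proposed testing $\Delta=0$ without first classifying the items. That paper treats two independent groups. It leaves open what can be done when more than half of the items have DIF, and how to handle many, possibly dependent, groups, as in longitudinal studies. Wallin and Huang (2026) also list widespread DIF among the open problems of the field.

These two questions belong together. A testing program in which a few items drift each year eventually has no item that behaves as it did at the start. DIF between the first and last years can then affect every item, in the same direction. The trend is still identified through the intervening years. The difficulty is that changes too small to detect accumulate. This paper determines how much of that accumulation is unavoidable, and how the answer depends on the arrangement of the groups.

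The closest earlier theory concerns a single comparison. Kotekal and Gao (2024) found minimax rates for a Gaussian location with a minority of shifted observations, and Wang, Chai and Gao (2026) found optimal adaptive intervals. Guo (2023) and Burman, Datta and Ogburn (2026) developed inference under majority or plurality rules. For many groups, Chen et al. (2023) require DIF to be sparse relative to one reference group. Work on chains of linkings provides standard errors (Battauz, 2013; Robitzsch and Lüdtke, 2019) and robust algorithms (Jewsbury et al., 2026).

The additive model used below also appears in the homogenization of climate records (Caussinus and Mestre, 2004; Menne and Williams, 2009). It is related to denoising piecewise constant signals on graphs (Fan and Guan, 2018), where there is no unknown common component. To my knowledge, none of this work gives the optimal rate at which error accumulates.

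The next section defines the effect size for a network of groups. The estimators, their optimality and the test follow. Proofs are in the Appendix. The focus is uniform DIF.

## 2 DTF in a network of groups

Write the two-parameter logistic (2PL) model as
$$\operatorname{logit}(p_{ig})=a_i(\theta+b_{ig}),\qquad \theta\sim N(\mu_g,1),$$
where:

- $g$ ranges over $G\ge2$ groups, each with $n$ respondents.
- $i=1,\dots,m$ indexes the items.
- $a_i>0$ is the slope.
- $b_{ig}$ is the easiness of the item in units of the latent trait.

Calibrating each group with its latent mean set to zero identifies $\tau_{ig}=\mu_g+b_{ig}$. The resulting estimates are modeled as
$$X_{ig}=\mu_g+b_{ig}+Z_{ig}. \tag{1}$$
The error vector $Z_i\in\mathbb R^G$ of each item is assumed to satisfy
$$E\exp\langle w,Z_i\rangle\le\exp(\sigma^2\|w\|_2^2/2)\quad\text{for all }w\in\mathbb R^G. \tag{2}$$
Typically $\sigma$ has order $n^{-1/2}$. For centered normal errors, (2) says that $\sigma^2$ bounds the eigenvalues of the covariance matrix of $Z_i$. It allows dependent groups and arbitrary dependence among items.

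The groups form a connected graph, called the network, whose edges are called links. The substantive assumption is *local invariance*:
$$\#\{i:b_{ig}\ne b_{ig'}\}\le s\quad\text{for every link }gg'. \tag{3}$$
The affected items may differ from link to link. The sizes and signs of the DIF effects are unrestricted, as are the means $\mu_g$.

Throughout, $1\le s<m/2$. The impact across a link is then the median of $\tau_{ig'}-\tau_{ig}$, so all impacts are identified. For $s\ge m/2$ they are not, because raising half of the items in one group is equivalent to raising its mean and lowering the other half.

For groups $u\ne v$, impact is $\delta_0=\mu_v-\mu_u$. With a bar denoting the mean over items, the naive scaling function is $\delta_U=\bar\tau_v-\bar\tau_u$. Halpin's effect size, with the robust estimand equal to the true impact, is
$$\Delta=\delta_U-\delta_0=\bar b_v-\bar b_u .$$
An estimate $\hat\Delta$ yields the impact estimate $\bar X_v-\bar X_u-\hat\Delta$. This adds an error of order at most $\sigma$, however far apart the groups are.

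Let $d$ denote distance in the network, and put
$$\varepsilon=s/m,\qquad L=d(u,v),\qquad \ell=\min\{L,1/\varepsilon\}.$$
When $L\ge1/\varepsilon$, every item may have DIF between $u$ and $v$. The minimax error is
$$\mathcal R=\inf_{\hat\Delta}\sup E|\hat\Delta-\Delta|,$$
with the supremum taken over all parameters and error distributions satisfying (1)–(3). The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

## 3 Estimating DTF using robust scaling

The basic operation is a difference between a naive and a robust mean. For $W\in\mathbb R^m$, let $I$ index the $q$ entries farthest from the median, and define
$$\Phi_q(W)=\frac1m\sum_{i\in I}(W_i-\operatorname{med}W).$$
This is the amount by which the mean of $W$ falls when those entries are replaced by the median.

### 3.1 Successive occasions

Suppose the network is a path and $v=u+L$. Let $h$ be the largest power of two not exceeding $\max\{1,\min(L,1/(8\varepsilon))\}$. Form a sequence of windows as follows.

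1. Start at $\{u\}$ and double the window until it is $[u,u+h)$.
2. Move it $h$ steps at a time until it is $(v-h,v]$. The last move may be shorter.
3. Halve it until it is $\{v\}$.

For consecutive windows, let $W_i$ be the later average of $X_{ig}$ minus the earlier one. Let $r$ be the size of the larger window and $q=s(2r-1)$. The estimator is the sum of $\Phi_q(W)$ over consecutive windows.

**Theorem 1.** *On a path, for all $1\le s\le m/4$ and $L\ge1$,*
$$\mathcal R\asymp\begin{cases}\sigma\varepsilon\sqrt{L\log\{e/(\varepsilon L)\}}, & L\le1/\varepsilon,\\[2pt] \sigma\varepsilon^{3/2}L, & L\ge1/\varepsilon.\end{cases}$$
*The window estimator attains this rate.*

The exponent has a simple explanation. A typical item is stable for about $1/\varepsilon$ occasions, so changes of size $\sigma\sqrt\varepsilon$ escape notice. Each item can undergo $\varepsilon L$ such changes. The usual practice of linking two occasions at a time does not exploit these stable stretches.

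**Proposition 1.** *On a path, let the errors be independent $N(0,\sigma^2)$, let $k$ divide $L$, and suppose $s\ge C\log m$ and $sk<m/2$. Let $F$ be any function of the item differences $X_{i,g+k}-X_{ig}$ that estimates $\mu_{g+k}-\mu_g$ with worst-case root mean squared error at most $m\sigma$. Summing $F$ over $L/k$ consecutive stages gives an impact estimator with worst-case bias at least $c\sigma\varepsilon L/\sqrt{\log m}$.*

### 3.2 General networks

In a design such as grade by year, a large window can contain DIF on every item, so plain window averages no longer suffice. Let $V(k)$ and $\bar V(k)$ be the minimum and maximum over $g$ of $\#\{g':d(g,g')<k\}$. Define
$$\Lambda=\max_{1\le k\le\ell}\frac{k}{\sqrt{V(k)}},\qquad \rho=\frac{\varepsilon L}{\ell}\,\Lambda, \tag{4}$$
where $k$ is real. Define $\underline\rho$ in the same way with $\bar V$ in place of $V$.

Lemma 2 in the Appendix divides the network into nested *cells* at levels $j=0,1,\dots$. Cells at level zero are single groups, and cells at level $j$ have diameter at most $3r_j$, where $r_j=8^j$. The only property of the errors that will be used is
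$$\Big|\sum_{g\in A}(Z_{ig}-Z_{i'g})\Big|\le\kappa\sqrt{|A|}\quad\text{for all cells }A\text{ and items }i,i'. \tag{5}$$
There are at most $2G$ distinct cells. By a union bound, (2) therefore implies (5) with probability at least $1-\alpha$ when
$$\kappa=\sigma\sqrt{8\log(4mG/\alpha)}.$$

Put $J=\lfloor\log_8\ell\rfloor$ and $H=(J+1)\Lambda$. The estimator has three steps.

*Step 1: robust local averages.* Fix items $i,i'$ and let $D_x=X_{ix}-X_{i'x}$. These differences are free of impact, as in Bechger and Maris (2015). Fix a group $g$ and a level $j\le J$, and let $S$ be the level-$j$ cell containing $g$.

A *weight* $\omega$ assigns a number in $[0,1]$ to $S$ and to each of its descendants, with cells at different levels treated as different nodes. Write $\omega_x$ for its value on the level-zero cell $\{x\}$. Its roughness is
$$\|\omega\|_S=\frac1{|S|}\sum_A\sqrt{|A|}\;|\omega(A)-\omega(A^+)|,$$
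where $A$ runs over the strict descendants of $S$ and $A^+$ is the parent of $A$. Let $\Omega_j$ be the set of weights with $\sum_{x\in S}\omega_x\ge3|S|/4$ and $\|\omega\|_S\le H/r_j$. Set
$$\hat t_j=\min_{\omega\in\Omega_j}\max_{\omega'\in\Omega_j}\frac{\sum_{x\in S}\omega_x\omega'_xD_x}{\sum_{x\in S}\omega_x\omega'_x}. \tag{6}$$
Min-max formulas for local averages are familiar from isotonic regression and from Chatterjee (2024).

*Step 2: choice of level.* Let $\eta_j=20\kappa H/r_j$. Intersect the intervals $[\hat t_j-\eta_j,\hat t_j+\eta_j]$ successively for $j=0,\dots,J$. Let $\hat d_{ii'}(g)$ be the midpoint of the last nonempty intersection. This is the rule of Lepski (1990) and Goldenshluger and Nemirovski (1997). Put $\hat\beta_{ig}=m^{-1}\sum_{i'}\hat d_{ii'}(g)$.

*Step 3: aggregation.* Cut a shortest path from $u$ to $v$ into $\lceil L/h\rceil$ pieces of length at most $h=\max\{1,\lfloor\ell/4\rfloor\}$. Let $\hat\Delta$ be the sum of $\Phi_{sh}(\hat\beta_{\cdot y}-\hat\beta_{\cdot x})$ over the pieces, where a piece runs from $x$ to $y$.

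**Theorem 2.** *On every connected network, for $1\le s<m/2$, conditions (3) and (5) imply*
$$|\hat\Delta-\Delta|\le C\kappa\rho\log^2(e\ell)\quad\text{for all }u\ne v. \tag{7}$$
*The estimator can be computed in polynomial time.*

The value of $s$ need not be known for estimation. Compute the intervals supplied by (7) for each $s'<m/2$, intersect them in decreasing order of $s'$, and take a point of the last nonempty intersection. All intervals with $s'\ge s$ contain $\Delta$, so this at most doubles the bound.

### 3.3 Optimality

The next theorem gives matching lower bounds. It also shows that the powers of $\varepsilon$ and $L$ in Theorem 1 do not result from the generality of (2).

**Theorem 3.** *The following hold on every connected network.*

*(a) If $s\ge5$, then $\mathcal R\ge c\sigma\varepsilon^2L$, even if the groups are known to be independent.*

*(b) Suppose $s\ge C\log(mG)$ and the errors are independent $N(0,\sigma^2)$. For every estimator of $\Delta$, or of impact, there are parameters satisfying (3) at which its error is at least*
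$$c\,\sigma\underline\rho\big/\log^{3/2}(mG)$$
*with probability at least $1/3$.*

*(c) Suppose $s\ge C\log(mG)$ and $n\ge C\log^3(mG)$. The conclusion of (b) holds with $\sigma=n^{-1/2}$ for estimators that use all item responses from independent groups in the 2PL. This is so even when the slopes $a_i\in(0,2]$ are known and $|\tau_{ig}|\le1$.*

Call a network *balanced* if $\bar V(k)\le BV(k)$ for all $k$, with $B$ fixed. Then $\rho/\sqrt B\le\underline\rho\le\rho$, so Theorems 2 and 3 determine the optimal error up to logarithms. Rectangular grids of fixed dimension are balanced, as are all vertex-transitive networks. Table 1 evaluates (4) for three designs.

**Table 1.** Optimal error in units of $\sigma$ when $L\ge1/\varepsilon$, up to logarithms.

| Design | Order of $V(k)$ | Order of $\rho$ |
|---|---|---|
| One series of occasions | $k$ | $\varepsilon^{3/2}L$ |
| $N$ grades by $T\ge N$ years | $k\min(k,N)$ | $(\varepsilon^{3/2}/\sqrt N+\varepsilon^2)L$ |
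| Grid with $p\ge2$ equal sides | $k^p$ | $\varepsilon^2L$ |

Parallel grades thus act like additional respondents until there are about $1/\varepsilon$ of them. Beyond that point, adding groups gives no further gain in rate unless it shortens the distance $L$.

The upper bound also transfers to item responses.

**Corollary 1.** *Consider the Rasch model ($a_i=1$) on a balanced network, under the conditions of Theorem 3(c). Some estimator based on the responses has error at most $C\rho\log^{5/2}(mG)/\sqrt n$ with probability at least $.95$. Hence the optimal error for $\Delta$ is $\rho/\sqrt n$ up to logarithms.*

For the 2PL with unknown slopes and a fixed design, asymptotic normality of the item estimates gives (5) with limiting probability at least $1-\alpha$. It suffices that $n\sigma^2$ exceed the eigenvalues of the limiting covariance matrix of each $\sqrt n\,Z_i$.

## 4 A test of DTF

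Call a matrix $b'$ *compatible* if it satisfies (3) and the residuals $X-b'$ satisfy (5). The means $\mu_g$ cancel from (5). Let $\mathcal C_{uv}$ be the smallest interval containing $\bar b'_v-\bar b'_u$ for all compatible $b'$. Reject $\Delta=0$ when $0\notin\mathcal C_{uv}$. This test depends on $s$, $\sigma$ and $\alpha$, and involves no unspecified constant.

**Corollary 2.** *Under (1)–(3), with probability at least $1-\alpha$, the intervals $\mathcal C_{uv}$ cover their effect sizes for all pairs simultaneously. Each has length at most twice the bound in (7). Hence the tests have familywise level $\alpha$, and power at least $1-\alpha$ when $|\Delta|$ exceeds twice that bound.*

Coverage holds because the true $b$ is compatible under (5). The length bound holds because Theorem 2 is deterministic, and so applies to every compatible $b'$.

The null hypothesis here includes DIF cancellation, and no minimum size of DIF is assumed. On balanced networks, Theorem 3(b) applied to midpoints shows that the length is optimal up to logarithms for $\alpha<1/3$. On a path, the proof of Theorem 1 shows more. There is a mixture of alternatives, each with $\Delta$ of the order stated there, whose data have the same distribution as under a model with no DIF. No level-$\alpha$ test has power above $\alpha$ against all of them.

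## 5 Conclusion

Groups can be compared without sharing any invariant item, provided neighboring groups share most items. The unavoidable error per link is $\sigma\varepsilon^{3/2}$ along a long series of occasions. Up to logarithms, it falls to $\sigma\varepsilon^2$ in a two-way design and no further in any other. These rates are reached by pooling the information about each item across groups before scaling.

The results have several limitations. The network bounds leave logarithmic gaps and need not match on unbalanced networks. The lower bounds for normal errors and for item responses require $s\ge C\log(mG)$. The constants have not been tuned, and no simulations are reported. Joint drift in slopes and intercepts remains to be studied.

## 6 Appendix

### 6.1 The robust contrast

Let $\|\xi\|_{(q)}$ denote the sum of the $q$ largest values of $|\xi_i|$.

**Lemma 1.** *Let $W=t\mathbf 1+y+\xi$, where $y$ has at most $q$ nonzero entries. If $q\le m/4$, then $|\Phi_q(W)-\bar y|\le6\|\xi\|_{(q)}/m$. If $q<m/2$, then $|\Phi_q(W)-\bar y|\le6q\|\xi\|_\infty/m$.*

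**Proof of Lemma 1.** At least $m/2-q$ entries with $y_i=0$ lie weakly on each side of the median. Hence $|\operatorname{med}W-t|$ is at most $\|\xi\|_{(q)}/q$ in the first case and $\|\xi\|_\infty$ in the second. Write $W-(\operatorname{med}W)\mathbf 1=y+\xi'$. Then $\|\xi'\|_{(q)}$ is at most $2\|\xi\|_{(q)}$ or $2q\|\xi\|_\infty$, respectively.

Let $I_0$ have $q$ elements and contain the support of $y$. Then
$$m(\Phi_q(W)-\bar y)=\sum_I\xi'_i-\sum_{I_0\setminus I}y_i .$$
By the definition of $I$, $\sum_{I_0\setminus I}|y_i+\xi_i'|\le\sum_{I\setminus I_0}|\xi_i'|$. The display is therefore at most $3\|\xi'\|_{(q)}$ in absolute value. $\square$

### 6.2 Proof of Theorem 1

**Upper bound.** Here $\ell/16\le h\le\ell$. Two consecutive windows span at most $2r-1$ links. The difference $y_i$ between their averages of $b_{ig}$ is thus nonzero for at most $q=s(2r-1)\le m/4$ items. The values $\bar y$ telescope to $\Delta$.

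By (2), each error $\xi_i$ is sub-Gaussian with variance proxy $\sigma_r^2=3\sigma^2/r$. Use $\|\xi\|_{(q)}\le qt+\sum_i(|\xi_i|-t)_+$ with $t=\sigma_r\sqrt{2\log(m/q)}$. This gives, for any dependence among items,
$$E\|\xi\|_{(q)}\le Cq\sigma_r\sqrt{\log(em/q)}.$$
By Lemma 1, the expected error of one step is at most $C\sigma\varepsilon\sqrt{r\log\{e/(\varepsilon r)\}}$. The sum of these bounds over the doubling and halving steps is at most a constant times the bound at $r=h$. There are at most $2L/h$ other steps. The total is at most
$$C\sigma\varepsilon L\sqrt{\log\{e/(\varepsilon\ell)\}/\ell},$$
which is the stated rate.

**Lower bound.** Suppose random parameters $(\mu,b)$ always satisfy (3), and the rows of $\tau=(\mu_g+b_{ig})$ satisfy (2). The data $X=\tau$ then have two explanations: these parameters with zero error, or zero parameters with error $\tau$. Since $|\hat\Delta|+|\hat\Delta-\Delta|\ge|\Delta|$,
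$$\mathcal R\ge\tfrac12E|\Delta|. \tag{8}$$
In both constructions below, take $\mu=-\bar b$. The items are exchangeable and $\bar b$ is nonrandom, so $\tau_i=b_i-Eb_i$.

Suppose $\varepsilon L\le1$. Choose disjoint sets $I_1,\dots,I_L$ of $s$ items uniformly at random. For $i\in I_j$, put $b_{ig}=a\mathbf 1\{u+j\le g<u+j+L\}$. Put $b_i=0$ for the other items. Then (3) holds and $\Delta=a\varepsilon L$.

For a unit vector $w$, the variable $Y=\langle w,b_i\rangle$ satisfies $|Y|\le a\sqrt L$ and $P(Y\ne0)\le\varepsilon L$. Thus $E\exp(Y^2/t^2)\le2$ for $t^2=a^2L/\log\{1+1/(\varepsilon L)\}$. It follows that $Y-EY$ has variance proxy $Ct^2$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). So (2) holds with $a=c\sigma\sqrt{\log\{e/(\varepsilon L)\}/L}$, and (8) gives the claim.

Suppose $\varepsilon L>1$. Put $p=\lceil1/\varepsilon\rceil\le L$ and take $\lfloor L/p\rfloor$ disjoint blocks of $p$ consecutive links between $u$ and $v$. Independently in each block, assign the items to its links uniformly at random, in sets of fixed sizes at most $s$. Starting from zero, each item rises by $a=\sigma/\sqrt p$ at each of its assigned links.

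Now $\tau_i$ is a sum of independent centered vectors. These have disjoint supports of size at most $p$ and entries in $[-a,a]$. Hoeffding's lemma gives (2). Finally, $\Delta=a\lfloor L/p\rfloor\ge c\sigma\varepsilon^{3/2}L$. $\square$

### 6.3 Proof of Theorem 2

The cells are a version of the cubes of Christ (1990).

**Lemma 2.** *There are nested partitions of the network, starting from singletons, whose cells $A$ have centers $z_A\in A$ with the following properties. A level-$j$ cell has diameter at most $3r_j$ and satisfies $d(z_A,z_{A^+})<8r_j$. If $j\ge1$, then $|A|\ge V(r_{j-1})$.*

**Proof of Lemma 2.** Let $N_0$ be the set of all groups. Let $N_j$ be a maximal subset of $N_{j-1}$ with pairwise distances at least $r_j$. Attach each point of $N_{j-1}$ to a nearest point of $N_j$, which is at distance less than $r_j$. The cell with center $z\in N_j$ consists of the descendants of $z$ in $N_0$. These lie within $r_1+\dots+r_j<8r_j/7$ of $z$.

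If $d(x,z)<r_{j-1}$, the ancestor of $x$ in $N_{j-1}$ is within $15r_{j-1}/7<r_j/2$ of $z$. That ancestor is therefore attached to $z$, so $x$ is in the cell. $\square$

By (4), every cell at a level $j\le J$ satisfies
$$|A|^{-1/2}\le8\Lambda/r_j. \tag{9}$$

Fix $g$. For an ordered pair of items, write $f_x=b_{ix}-b_{i'x}$. Define the ideal weight $\omega^*(A)=\mathbf 1\{f_{z_A}=f_g\}$. Call the pair *good at level $j$* if $\omega^*\in\Omega_j$. Every pair is good at level zero.

**Lemma 3.** *For $j\le J$, at most a proportion $152\varepsilon r_j$ of the $m^2$ pairs fail to be good at level $j$. Under (5), each good pair satisfies $|\hat t_j-f_g|\le\eta_j$.*

**Proof of Lemma 3.** By (3), the proportion of pairs with $f_x\ne f_y$ is at most $2\varepsilon d(x,y)$. The average over pairs of $1-|S|^{-1}\sum_x\omega_x^*$ is thus at most $6\varepsilon r_j$.

For a cell $A$ at level $k<j$, the average of $|\omega^*(A)-\omega^*(A^+)|$ is at most $16\varepsilon r_k$. By (9), the sum of $\sqrt{|A|}$ over the level-$k$ cells in $S$ is at most $8\Lambda|S|/r_k$. The average of $\|\omega^*\|_S$ is therefore at most $128\varepsilon H$. By Markov's inequality, the two requirements defining $\Omega_j$ fail for proportions at most $24\varepsilon r_j$ and $128\varepsilon r_j$.

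Next let $\omega,\omega'\in\Omega_j$ and $\pi=\omega\omega'$. Since $\pi\ge\omega+\omega'-1$, we have $\sum_x\pi_x\ge|S|/2$. Also $\|\pi\|_S\le\|\omega\|_S+\|\omega'\|_S\le2H/r_j$. Expand
$$\pi_x=\pi(S)+\sum_{A\ni x}\{\pi(A)-\pi(A^+)\},$$
with the sum over strict descendants of $S$. Applying (5) to each cell gives
$$\frac{|\sum_x\pi_x(Z_{ix}-Z_{i'x})|}{\sum_x\pi_x}\le2\kappa\big(|S|^{-1/2}+2H/r_j\big)\le\eta_j .$$

If either weight is $\omega^*$, then $f_x=f_g$ wherever $\pi_x>0$. The ratio in (6) is then within $\eta_j$ of $f_g$. Taking $\omega=\omega^*$ bounds $\hat t_j$ from above, and taking $\omega'=\omega^*$ bounds it from below. $\square$

If a pair is good at levels $0,\dots,k$, the intervals at these levels all contain $f_g$. The output of Step 2 then lies in the level-$k$ interval and has error at most $2\eta_k$. Consequently,
$$|\hat d_{ii'}(g)-f_g|\le2\eta_J+\sum_{j=1}^J2\eta_{j-1}\mathbf 1\{(i,i')\text{ is not good at level }j\}.$$
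Let $\zeta_{ig}=\hat\beta_{ig}-(b_{ig}-\bar b_g)$ and $q=sh$. Note that $q/m\le\varepsilon\ell\le8\varepsilon r_J$. Averaging over $i'$ and summing over any $q$ items $i$ gives
$$\frac{\|\zeta_{\cdot g}\|_{(q)}}m\le\frac{2q\eta_J}m+304\,\varepsilon\sum_{j=1}^J\eta_{j-1}r_j\le C\kappa\varepsilon\Lambda(J+1)^2 .$$

On a piece from $x$ to $y$, the input to $\Phi_q$ is the sum of three vectors: a constant vector, $b_{\cdot y}-b_{\cdot x}$, and $\zeta_{\cdot y}-\zeta_{\cdot x}$. The second has at most $q$ nonzero entries.

If $s\le m/4$, then $q\le m/4$, and Lemma 1 bounds the error for $\bar b_y-\bar b_x$ by $C\kappa\varepsilon\Lambda(J+1)^2$. If $s>m/4$, then $h=1$, $J=0$ and $|\zeta_{ig}|\le2\eta_0$. The second part of Lemma 1 gives the same bound. There are at most $16L/\ell$ pieces, which proves (7).

Finally, $\hat t_j\le t$ if and only if $\min_\omega\max_{\omega'}\sum_x\omega_x\omega_x'(D_x-t)\le0$. This is a bilinear game on a polytope with a linear description of polynomial size, using auxiliary variables for the absolute values. By duality it is a linear program. Bisection on $t$ evaluates (6) to any precision in polynomial time. Widening the intervals in Step 2 by that precision changes only the constant in (7). $\square$

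### 6.4 Proof of Theorem 3

The proof first disguises a steady trend as a bounded sawtooth. It then hides the sawtooth using DIF on small sets of groups.

Let $t(g)=\min\{d(u,g),L\}$ and $p=\lceil4/\varepsilon\rceil$. Since $s\ge5$, we have $p\le5/\varepsilon\le m$. Put $U_i=i\bmod p$ if $L\ge p$, and $U_i=0$ otherwise. For a slope $\gamma>0$ to be chosen, define
$$f_i(g)=\gamma\,\{(t(g)+U_i)\bmod p\},\qquad e_i(g)=f_i(g)-\gamma t(g).$$
Across any link, $e_i$ changes for at most $\lceil m/p\rceil\le s/2$ items, each time by $\gamma p$ in absolute value. Hence, for every link $gg'$,
$$0\le f_i\le5\gamma\ell,\qquad \frac1m\sum_i|f_i(g)-f_i(g')|\le3\gamma. \tag{10}$$

**Part (a).** Let $q=\lfloor s/4\rfloor\ge s/8$. Independently for each group, choose a uniformly random set $I_g$ of $q$ items. Put
$$\mu_g=\gamma t(g),\qquad b_{ig}=e_i(g)-(m/q)f_i(g)\mathbf 1\{i\in I_g\}.$$
At most $s/2+2q\le s$ items change across a link. The variables $\tau_{ig}$ are centered, independent over groups, and bounded by $40\gamma\ell/\varepsilon$. So (2) holds for $\gamma=\sigma\varepsilon/(40\ell)$. Since $E\Delta=-\gamma L$ and $\ell\le1/\varepsilon$, (8) proves (a).

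**Parts (b) and (c).** These use priors with matching moments, in the tradition of Lepski, Nemirovski and Spokoiny (1999). Two lemmas are needed. The first is a partition of unity of the kind used by Lee and Naor (2005). The second is a classical differentiation formula.

**Lemma 4.** *Let $k\ge1$, $\beta=\log\{2\bar V(k)\}/k$ and $\lambda=\min\{2,8\beta\}$. There are nonnegative functions $\phi_y$ on the network that sum to one, each supported on at most $\bar V(k)$ groups, such that $\sum_y|\phi_y(g)-\phi_y(g')|\le\lambda$ on every link.*

**Proof of Lemma 4.** Let $\psi(r)=(e^{-\beta r}-e^{-\beta k})_+$ and $\Psi(g)=\sum_y\psi(d(g,y))\ge1/2$. Put $\phi_y(g)=\psi(d(g,y))/\Psi(g)$. We have
$$\sum_{y:\,d(g,y)<k}e^{-\beta d(g,y)}\le\Psi(g)+\tfrac12\le2\Psi(g).$$
Also $\psi(r)-\psi(r+1)\le\beta e^{-\beta r}\mathbf 1\{r<k\}$. On a link, the unnormalized vectors therefore differ in $\ell_1$ norm by at most $4\beta\max\{\Psi(g),\Psi(g')\}$. The normalized vectors differ by at most $8\beta$. The bound 2 is trivial. $\square$

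**Lemma 5.** *For odd $K$ and $M>0$ there is a finitely supported signed measure $\nu$ on $[-M,M]$ such that $\int P\,d\nu=P'(0)$ for all polynomials of degree at most $K$. It satisfies $\int d|\nu|=K/M$ and $\int x^2d|\nu|=M$.*

**Proof of Lemma 5.** By scaling, take $M=1$. Let $T_K$ be the Chebyshev polynomial. The even polynomial $Q=(1-x^2)T_K'$ has $|Q(0)|=K$ and zeros $x_j=\cos(j\pi/K)$, $0\le j\le K$. The Chebyshev differential equation gives $Q'(x_j)=-(-1)^jc_jK^2$, where $c_0=c_K=2$ and $c_j=1$ otherwise.

Give $x_j$ the mass equal to the derivative at zero of its Lagrange polynomial, namely
$$(-1)^jQ(0)/(c_jK^2x_j^2).$$
Then $\int P\,d\nu=P'(0)$, and $\int x^2d|\nu|=\sum_j1/(c_jK)=1$. The signs alternate as $T_K(x_j)$ does, so $\int d|\nu|=|T_K'(0)|=K$. $\square$

*The priors.* Let $k\le\ell$ attain the maximum defining $\underline\rho$. Take $\lambda$ from Lemma 4, so that $2/\ell\le\lambda\le2$. Let $K$ be the smallest odd integer that is at least $36\log(mG)$. For (c), set $\sigma^2=1/(2n)$, which affects only constants. Put
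$$M=\sigma\sqrt{\frac{K}{8\bar V(k)}},\qquad \gamma=\frac{\varepsilon M}{56K\ell\lambda}.$$
Since $\lambda\le8\log(2G)/k$ and $\varepsilon\ell\le1$,
$$\gamma L\ge c\sigma\underline\rho/\log^{3/2}(mG),\qquad f_i\le5\gamma\ell\le M/K. \tag{11}$$

Decompose each function $f_i\phi_y$ into its upper level sets. This gives a finite representation $f_i=\sum_Sw_{iS}\mathbf 1_S$ with $w_{iS}\ge0$ and $1\le|S|\le\bar V(k)$. Say that $S$ *cuts* a link if it contains exactly one endpoint. For each link $gg'$, Lemma 4 and (10) give
$$\sum_i\sum_{S\text{ cuts }gg'}w_{iS}=\sum_{i,y}|(f_i\phi_y)(g)-(f_i\phi_y)(g')|\le m(5\gamma\ell\lambda+3\gamma)\le7m\gamma\ell\lambda. \tag{12}$$

Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition. Let $\xi_{iS}^\pm$ be independent compound Poisson variables with jump intensities $w_{iS}\nu^\pm$. The two priors are
$$\Pi^+:\ \ \mu=0,\quad b_i=\sum_S\xi_{iS}^+\mathbf 1_S;\qquad\qquad \Pi^-:\ \ \mu=\gamma t,\quad b_i=e_i+\sum_S\xi_{iS}^-\mathbf 1_S .$$
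Under $\Pi^-$ we have $\tau_i=\sum_S(w_{iS}+\xi^-_{iS})\mathbf 1_S$.

*The constraints hold with high probability.* By (12), the number of jumps on sets cutting a given link is Poisson with mean at most $s/8$. It exceeds $s/2$ with probability at most $e^{-s/4}$. Thus (3) fails with probability at most $G^2e^{-s/4}\le(mG)^{-11}$.

By (11), the number of jumps contributing to a given $\tau_{ig}$ is Poisson with mean at most one. All these counts are at most $K$, except with probability $mGe^{2-K}$. In that case $|\tau_{ig}|\le(K+1)M$. In part (c), this is at most one once $n\ge K^3$.

*The data distributions are close.* The density $p_\tau$ of the data depends only on $\tau$. Fix a statistic $\varphi$ with $|\varphi|\le1$. Let $F(z)$ be its expectation after $z$ is added to $\tau_{ig}$ for one item $i$ and all $g\in S$. In both models, $F$ is analytic on the disc $|z|\le2M$, where
$$|F(z)|\le\exp\{|S|(\operatorname{Im}z)^2/(2\sigma^2)\}\le e^{K/4}. \tag{13}$$

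For normal errors, (13) follows by integrating the modulus of the density. For item responses, condition on the centered latent traits, and note that $y=\operatorname{Im}z$ has $|y|\le2M\le1$. For each of the $n|S|$ affected responses, the moduli of the two response probabilities sum to
$$\frac{1+e^x}{|1+e^{x+\mathrm i a_iy}|}\le\frac1{\cos(a_iy/2)}\le e^{y^2},$$
where $x$ is the real part of the logit. Multiplying these bounds gives (13).

By Cauchy's estimates, $F$ differs on $[-M,M]$ from its Taylor polynomial of degree $K$ by at most $2^{-K}e^{K/4}\le e^{-K/3}$. Since $\int d\nu=0$, Lemma 5 yields
$$\Big|\int\{F(x)-F(0)\}\,d\nu(x)-F'(0)\Big|\le(K/M)e^{-K/3}, \tag{14}$$
uniformly in $\tau$, $i$ and $S$.

Now interpolate between the priors. For $r\in[0,1]$, give $\mathbf 1_S$ in $\tau_i$ the coefficient $(1-r)w_{iS}$ plus an independent compound Poisson variable with intensity $w_{iS}\{r\nu^++(1-r)\nu^-\}$. The derivative of $E\varphi$ in $r$ is the sum over $i,S$ of $w_{iS}$ times the expectation of the expression inside the absolute value in (14). By (11),
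$$\sum_{i,S}w_{iS}\le\sum_{i,g}f_i(g)\le mGM/K.$$
The two marginal distributions of the data are therefore within $mGe^{-K/3}\le(mG)^{-11}$ in total variation.

*The targets are separated.* Impact is $0$ under $\Pi^+$ and $\gamma L$ under $\Pi^-$. Since $\int x\,d\nu=1$, the matrix $\tau$ has the same mean under both priors. The prior means of $\Delta$ thus also differ by $\gamma L$. Under either prior, Lemma 5 gives
$$\operatorname{Var}\Delta\le\frac M{m^2}\sum_i\{f_i(u)+f_i(v)\}\le\frac{10\gamma\ell M}m\le\frac{1120K}{s}(\gamma L)^2 .$$
Take the constant in $s\ge C\log(mG)$ large. With prior probability at least $.95$, the constraints then hold and the target is within $\gamma L/4$ of its prior mean.

Suppose an estimator had error below $\gamma L/4$ with probability above $2/3$ at every permitted parameter. Choosing the nearer prior mean would give a test whose two error probabilities sum to less than $.77$. This contradicts the total variation bound. With (11), this proves (b) and (c). $\square$

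### 6.5 Proof of Proposition 1

Apply the preceding construction to two linked groups, with $sk$ in place of $s$. Then $\gamma\asymp\sigma\varepsilon k/\sqrt{\log m}$, and $2\sigma/m\le\gamma\le\sigma$ for $C$ large. After conditioning both priors on (3), the data distributions are within $3(2m)^{-11}$ in total variation.

Under either distribution, $EF^2\le4m^2\sigma^2$. By the Cauchy–Schwarz inequality, the two expectations of $F$ differ by at most $\sigma m^{-4}\le\gamma/2$. The two impacts differ by $\gamma$. Hence $F$ has absolute bias at least $\gamma/4$ at some parameter value.

Repeat the increments of $\mu$ and $b$ from that parameter value at every stage, spreading the at most $sk$ item changes over the $k$ links. The $L/k$ biases are equal and add. $\square$

### 6.6 Proof of Corollary 1

Fix $g$ and $i\ne1$. Let $N^+$ count respondents who pass item $i$ and fail item 1, and let $N^-$ count the reverse. These counts are binomial with probabilities $p^\pm\ge c$. In the Rasch model, $\log(p^+/p^-)=b_{ig}-b_{1g}$, which lies in $[-2,2]$.

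Let $\mathcal H(N)=\sum_{j=1}^N1/j=\int_0^1(1-x^N)/(1-x)\,dx$. For $N\sim\operatorname{Bin}(n,p)$ with $p\ge c$, the integral gives
$$E\mathcal H(N)=\mathcal H(n)-\sum_{j=1}^n\frac{(1-p)^j}j=\mathcal H(n)+\log p+O(e^{-cn}).$$
Put $Y=\mathcal H(N^+)-\mathcal H(N^-)$. Hoeffding's inequality and the expansion $\mathcal H(N)=\log N+\text{constant}+O(1/N)$ show that
$$P\{|Y-(b_{ig}-b_{1g})|>x\}\le Ce^{-cnx^2}\quad\text{for }0\le x\le5.$$

Let $X_{ig}$ be $Y$ truncated to $[-3,3]$, and let $X_{1g}=0$. The tail bound now holds for all $x$. Truncation changes the mean by at most $C\mathcal H(n)e^{-cn}$.

Thus $X$ satisfies (1) and (2) with $\sigma=C/\sqrt n$ and with $-b_{1g}$ in place of $\mu_g$, apart from a bias of order $e^{-cn}$ in each entry. This replacement leaves $\Delta$ unchanged. The bias adds at most $Ce^{-cn}\sqrt G\le C/\sqrt n$ to the value of $\kappa$ needed in (5). So (5) holds with probability at least $.95$ for $\kappa=C\sqrt{\log(mG)/n}$. Theorem 2 gives the upper bound, and Theorem 3(c) gives the lower bound. $\square$
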